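# The Parallel Ephemeral Memory Model: Persistence Is Worth a Factor of log* n for Black-Box Circuits

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Parallel Persistent Memory model, processors lose their state at random while a shared memory survives. We study what happens when no working memory survives. Our machine has synchronous processors with $O(1)$ words each, which can concurrently read and write one another's words. Before every step, each processor is erased independently with probability at most $f$, where $f$ is below a small constant. It keeps only its program, its index and the step number.

We show that every bounded-degree circuit of word operations with width $n$ and polynomial depth $T$ can be evaluated on this machine, with high probability, by $O(n\log^* n)$ processors in $O(T)+\operatorname{polylog} n$ steps. The program may depend on the wiring. Classical replication uses $\Theta(n\log n)$ processors, and with a persistent memory $n$ suffice.

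We also show that the factor $\log^* n$ is necessary for constant $f$, however the data are encoded, when the gates are random black boxes on words of at least $\log^2 n$ bits. In that setting we obtain the whole tradeoff. At slowdown $\sigma$, the optimal processor overhead is $\Theta(\log^* n-\log^*(\sigma/f))$ whenever this difference exceeds a suitable constant.

## 1 Introduction

This paper studies parallel computation on processors that keep losing their memory and have no safe place to save it. Our starting point is the Parallel Persistent Memory (Parallel-PM) model of Blelloch, Gibbons, Gu, McGuffey and Shun [4]. There, a fault erases a processor's ephemeral memory but spares a shared persistent memory. A computation is cut into capsules that can be rerun from persistent inputs, and faults increase its expected work by only a constant factor.

How much of this efficiency is due to persistence? Storage alone does not need it, since unreliable cells can hold data with constant redundancy if they keep repairing a code [21]. Computation is harder. Each new value appears in a single processor, and it takes time to become protected. The standard remedy replicates every operation a logarithmic number of times [15, 16].

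We answer the question for computations whose communication pattern is known in advance. These are circuits of width $n$ and depth $T$ whose gates are arbitrary word operations, with fan-in and fan-out at most a constant $\Delta$. They include every algorithm on a bounded-degree network of $n$ nodes with $O(1)$ words each. Our machine, defined in Section 2, is synchronous, has $M$ words per processor, and allows concurrent reads and writes. For a slowdown $\sigma\ge1$ and a fault probability $f>0$, put
$$k=\log^* n-\log^*(\sigma/f).$$

**Theorem 1.1.** *For every $\Delta$ there are constants $M$ and $f_0>0$ such that the following holds for all large $n$, all $\sigma\ge1$ and all $f\le f_0$. Every circuit of width $n$, depth $T$ and degree $\Delta$ can be evaluated without persistent memory by $O(n\max\{1,k\})$ processors in $O(\sigma T)+\log^{O(1)}n$ steps. The program is deterministic, and depends on the wiring but not on the gate functions. It never emits a wrong word, and it emits all outputs with probability at least $1-Tn^{-\log n}$.*

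**Theorem 1.2.** *There is a constant $\Delta$, and for every constant $M$ there are $c,C>0$, such that the following holds for all large $n$. Let $\log n\le T\le n^{O(1)}$, let words have $w\ge\log^2n$ bits, and let faults have probability exactly $f$. There is a wiring of width $n$, depth $T$ and degree $\Delta$ with this property. If its gates are independent random functions, then every program that evaluates it in $\sigma T$ steps with probability at least $1/2$ uses at least $cn(k-C)$ processors.*

With persistent memory, $n$ processors and $O(T+\log n)$ steps suffice (Proposition 2.1). So for black-box circuits, at constant slowdown and constant fault rate, persistence saves a factor of $\Theta(\log^*n)$. Time substitutes for it in an unusual way. For every fixed $j$, $O(n)$ processors achieve a slowdown of the $j$-times iterated logarithm of $n$. Yet slowdown $\log^*n$ still requires $\Omega(n\log^*n)$ processors.

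Both theorems reflect the same picture. A typical value that is $a$ steps old has reached only $2^{O(a)}$ processors, so it is lost with probability at least $2^{-2^{O(a)}}$. In an expanding circuit, losing that fraction of a layer blocks most gates $2^{O(a)}$ layers later. The machine therefore needs an older checkpoint, of age at most $2^{O(a)}$. The same reasoning applies to that checkpoint, and the ages form a tower of exponentials.

Our simulation keeps one checkpoint level for each story of this tower. The main difficulty is that the levels must not compound their costs. Some data are lost at almost every level in every period, so stopping for repairs is too slow. We let the computation run ahead with the damage. Small crews of processors recompute the lost data, together with everything the loss is about to spoil, and patch the results in later. Each level adds $O(n)$ processors, and all levels together cost a constant factor in time.

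**Related Work.** The fault model and the use of repeatable computations come from [4]. Ben-David et al. [2] extend that approach to concurrent programs. Both rely on persistent memory.

Computing with no reliable component goes back to von Neumann [15], whose logarithmic overhead was given a constructive proof by Pippenger [16]. Gács [9] uses a hierarchy of simulations for cellular automata. Spielman [20] obtains very small failure probability with polylogarithmic overhead. These works treat undetected errors on fixed wiring. That setting is harder than ours, and we do not improve their bounds there. However, we know of no earlier general simulation with overhead near $\log^*n$, even for detectable faults.

The classical logarithmic lower bounds [10] come from reading unencoded inputs, and do not grow with the depth. The erasure bound of Bharti et al. [3] for quantum memories gives only a constant overhead for wide registers. Theorem 1.2 instead concerns the cost of sustaining a wide computation.

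Chlebus et al. [5] simulate PRAMs under a bounded total number of memory faults. Fischer and Gelles [8] simulate the congested clique when a constant fraction of the nodes crash, with overhead $O(\log^2n)$ for small states. In systems, diskless checkpointing [17], multilevel checkpointing [14] and recomputation from lineage [22] are established ideas, and our simulation combines all three. We credit technical tools where we use them.

## 2 The Ephemeral Memory Model

**The Machine.** There are $P$ processors, each with $M=O(1)$ words of $w>\log(nT)$ bits. A word may also be *blank*. Steps are synchronous. Before each step, each processor *faults* with probability at most $f$, independently of all other faults. A fault makes all its words blank.

In a step, a processor does at most one of the following:

- read or write one word of any processor;
- call one gate on words that it holds;
- read a word from a read-only input device;
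- emit a word to a write-only output device.

Other local computation is free, as in [4], but only the $M$ words carry over to the next step. Reads see the contents at the start of the step. Writes take effect at its end, and the lowest-numbered writer to a word wins. Every processor always knows its program, its index and the step number. Programs may be nonuniform. All logarithms are to base 2.

**Circuits.** A circuit of width $n$, depth $T$ and degree $\Delta$ has word values $x_{\ell,i}$ for $0\le\ell\le T$ and $i\in[n]$. Layer $0$ is the input and layer $T$ is the output. For $\ell\ge1$, gate $(\ell,i)$ is a deterministic function of at most $\Delta$ values of layer $\ell-1$. Each value feeds at most $\Delta$ gates. The program knows the wiring, and has access to the gate functions only through calls.

**The Persistent Baseline.** For comparison we record a standard fact.

**Proposition 2.1.** *If $O(n)$ persistent words are added and $f$ is below a suitable constant, then $n$ processors evaluate the circuit in $O(T+\log n)$ steps with high probability.*

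*Proof.* Processor $i$ has two persistent slots and a persistent counter. It waits until the counters show that $(\ell-1,i)$, the predecessors of $(\ell,i)$ and the successors of $(\ell-2,i)$ are finished. It then writes $x_{\ell,i}$ to slot $\ell\bmod2$ and sets its counter to $\ell$. An attempt occupies a fixed window of $O(1)$ steps, is safe to repeat, and avoids faults with probability at least $1/2$.

The running time is bounded by the time spent on attempts along one of at most $n(2\Delta+1)^T$ chains of $T$ tasks. A Chernoff bound for sums of geometric variables and a union bound give the claim. ∎

## 3 Robustness of Blocks

This section shows how to store small blocks of words, compute on them, change their code and test them. Constants may depend on $\Delta$. Throughout, $r$ is a power of two that is at least a large constant $r_0$.

All our procedures keep every data word *either right or blank*. An operation with a missing operand writes nothing, and an owner clears a word on schedule before it is reused. We therefore only have to bound the number of blanks.

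**Expanders.** We use two standard facts.

- **(E1)** There is a constant $\alpha\in(0,1)$ with this property. For every large power of two $m$, some simple bipartite graph $G_m$ has $m$ left vertices of degree 32 and $m/2$ right vertices of degree 64, and every left set $A$ with $|A|\le\alpha m$ has at least $30|A|$ neighbors [18, Chapter 8].
- **(E2)** For every $\gamma>0$, there are regular graphs of constant degree and of every large size whose nontrivial normalized eigenvalues are at most $\gamma$ in absolute value [11].

Take a set of density $\mu$ in a graph from (E2). By Chebyshev's inequality, at most a $\gamma^2\mu/\epsilon^2$ fraction of the vertices have a fraction of neighbors in the set that differs from $\mu$ by $\epsilon$ or more.

**Blocks and Bundles.** Our code is a cascade in the style of Luby et al. [13], ending in an expander code [19]. An *$r$-block* encodes $r^4$ data words in $2r^4$ positions, with one position per processor. It has *parts* of sizes $r^4,r^4/2,\dots,2r^2$, followed by a last part of size $2r^2$. The first part holds the data.

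In a part of size $m$, each right vertex of $G_m$ defines a *parity*, the XOR of its 64 neighbors. The parities of each part are stored in the next part. The last part receives $r^2$ parities, and its other positions are filled linearly so that its own parities are zero. This is possible for a suitable choice of the receiving positions, because there are $r^2$ equations in $2r^2$ unknowns. The encoder is an XOR circuit of bounded fan-in, depth $O(\log r)$ and width $O(r^4)$.

A *bundle* is a second kind of block. It has a single part, holding $r^2$ copies of one word. Its parities under $G_{r^2}$ are zero, since 64 is even.

Both kinds use the same *repair rule*. A blank position examines its 32 parity equations, and restores itself if it is the only blank in one of them. The rule involves at most $c_0=2049$ positions, counting the position itself. For a set $A$, let $N[A]$ be the set of positions involved for its members.

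For a set $X$ of positions, let $\|X\|$ be the largest fraction of any part that it occupies. Let $R(X)$ be the set still blank after one parallel application of the rule, when exactly $X$ was blank. The map $R$ is monotone.

**Lemma 3.1.** *If $\|X\|\le\alpha$, then $\|R(X)\|\le\|X\|/2$ and $|R(X)|\le|X|/2$.*

*Proof.* Let $A$ be the blanks of one part, and $B$ those of the next part, if there is one. By (E1), at least $28|A|$ right vertices have exactly one neighbor in $A$. So at most $4|A|$ edges from $A$ lead to shared vertices, and all but $|A|/4$ members of $A$ have at least 16 private neighbors. Such a member stays blank only if the corresponding parities all lie in $B$. Hence at most $|A|/4+|B|/16$ members stay blank. Part sizes do not increase, so both claims follow. ∎

**Cycles.** Put $c_1=\max\{c_0,\Delta\}+1$ and $\delta=\alpha/(100c_1)$. A *round* is a constant number of steps in which every position applies the repair rule. A *cycle* is a *slot*, consisting of a constant number of steps for useful work, followed by $\lceil\log(\alpha/\delta)\rceil$ rounds. Every block in use runs these rounds in every cycle.

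A processor is *hit* in an interval if it faults during that interval. If $X$ is blank before a round and $H$ is hit during it, then the blanks after it are contained in
$$R(X\cup H)\cup H.\tag{1}$$

A *storm* occurs when more than a $\delta$ fraction of a part is hit in one cycle. Let $\varphi$ be $f$ times the length of a cycle. We can make $\varphi$ as small as we like by the choice of $f_0$. A storm in a given cycle and a given part of size $m$ then has probability at most $2^m\varphi^{\delta m}\le2^{-m}$.

The *damage* of a block is $\|X\|$, where $X$ is its set of blanks. The block is *healthy* if its damage is at most $4\delta$, and *recoverable* if its damage is at most $\alpha/2$.

**Lemma 3.2.** *In a cycle with no storm in the blocks concerned, each of the following ends up healthy:*

1. *a recoverable block, or a fresh copy of one;*
2. *a block computed position by position from at most $c_1$ healthy blocks of the same kind, by XOR or, for bundles, by any gate;*
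3. *a bundle whose members all read a nonblank word whose holder is not hit;*
4. *a block in which each position is written by the members of a healthy bundle holding its value.*

*Proof.* At the end of the slot, the damage is at most $\alpha/2+2\delta$, $(5c_1+1)\delta$, $\delta$ and $\delta$, respectively. Each is at most $3\alpha/4$. By (1) and Lemma 3.1, a round takes damage $x\le3\alpha/4$ to at most $x/2+3\delta/2$. The final damage is at most $\delta+3\delta$. ∎

Bundles give a safe but wasteful way to compute.

**Lemma 3.3.** *Consider a circuit of width $W$, depth $D$ and fan-in $\Delta$ that maps the data of some healthy $r$-blocks to the data of other $r$-blocks. In the absence of storms, $O(W)$ bundles produce healthy output blocks in $O(D+\log r)$ cycles.*

*Proof.* Load each position of each input block into its own bundle. By Lemma 3.2(3), the positions whose bundles are not healthy form a set $X$ with $\|X\|\le5\delta$.

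Now apply the repair rule across bundles, member by member. By Lemma 3.2(2), one cycle replaces $X$ by a subset of $R(X)$. All bundles are therefore healthy after $O(\log r)$ cycles. Evaluate the circuit and the encoder on bundles, and write out the results by Lemma 3.2(4). ∎

**Changing the Code.** Let $r_0\le\rho\le r$ be a power of two. A *tile* is an array of data words with $r^4$ rows and $\rho^4$ columns. In *column form*, each column is an $r$-block. In *row form*, each row is a $\rho$-block. A tile is healthy or recoverable if all its blocks are.

Healthy columns need not give healthy rows, since the blanks could line up. We rule this out by showing that the blanks left by repeated repair are scattered. A property of this kind is proved for quantum expander codes in [7].

**Lemma 3.4.** *Either form of a tile can be converted to the other by $O(r^4\rho^4)$ processors in $O(\log r)$ cycles. There is an event of probability at most $r^{O(1)}2^{-\rho^2}$ outside which every recoverable input gives a healthy output. The event depends only on the faults of these processors, and requires at least one fault.*

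*Proof.* Copy the old blocks. Apply the encoder of the new code to them position by position, treating each old block as one symbol. This gives blocks of the old kind, indexed by the positions of the new code. The words that they hold at any one data position form a new block.

Keep repairing under the old code for $L=O(\log r)$ rounds, where $(3/2)^L$ exceeds the total number of positions. Count each idle slot as part of the round after it. Then copy the new blocks to their destination.

Storms have total probability at most $r^{O(1)}2^{-\rho^2}$, so assume there are none. Let $X_i$ be the blanks after round $i$, and $H_i$ the positions hit in it. Suppose that a new part of size $m$ has a set $A_L\subseteq X_L$ of more than $\delta m$ blanks. We trace them backwards.

Given $A_i\subseteq X_i$, stop if
$$|N[A_i]\cap H_i|\ge|A_i|/8.\tag{2}$$
Otherwise put $Y=(X_{i-1}\cup H_i)\cap N[A_i]$. By (1) and the locality of the rule, $A_i\setminus H_i\subseteq R(Y)$. Lemma 3.1, summed over the old blocks, gives $|Y|\ge\frac74|A_i|$. Hence $A_{i-1}=X_{i-1}\cap N[A_i]$ has size at least $\frac32|A_i|$. By the choice of $L$, the process stops at some $i\ge1$.

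Fix $A_L$. Consider all sequences with $A_{j-1}\subseteq N[A_j]$ and $|A_{j-1}|\ge\frac32|A_j|$ whose final set has size $a$. Each is described by at most $\sum_{j>i}c_0|A_j|\le2c_0a$ bits. For each, (2) has probability at most $2^{c_0a}\varphi^{a/8}$. Summing over $A_L$, the probability that any such sequence satisfies (2) is at most
$$2^m\sum_{a>\delta m}2^{3c_0a+1}\varphi^{a/8}\le2^{-m}$$
for small $\varphi$. This event depends only on the faults. A union bound over the new parts completes the proof. ∎

**Alarms.** A block can test itself by repeated voting on an expander, much as in the restoring stages of [16].

**Lemma 3.5.** *In $O(\log r)$ cycles, the processors of an $r$-block can compute alarm bits such that, in the absence of storms:*

1. *if the block was healthy at the start, then no alarm is on at the end;*
2. *if it was not recoverable, then in some part at least $9/10$ of the alarms are on.*

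*Proof.* Give each part a graph from (E2) with $\gamma=\alpha/100$. In the first step, a processor turns its alarm on if its word is blank. In each later cycle, it sets its alarm to on exactly when at least an $\alpha/4$ fraction of its neighbors' previous alarms are on. A blank bit counts as off, so after the first step faults only remove alarms.

In case 1, the density of alarms in every part starts at most $5\delta\le\alpha/8$. A density $\mu\le\alpha/8$ becomes at most $64\gamma^2\mu/\alpha^2\le\mu/2$, so the alarms die out.

In case 2, some part starts with density above $\alpha/2$. At least $3\alpha/8$ remains after hits. The next density is therefore at least $1-64\gamma^2/\alpha^2-\delta\ge9/10$. The same bound applies in every later cycle. ∎

## 4 Multilevel Simulation

We prove Theorem 1.1 by building a very reliable simulator from a much less reliable one.

### 4.1 The Simulator Interface

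An *$r$-simulator* for a circuit is a program of fixed duration. It takes the input layer stored in $r$-blocks, and produces the output layer stored in $r$-blocks. We may choose the partition of a layer into blocks freely, since renumbering wires preserves the degree.

A *location* is a pair (processor, step), and a *fault pattern* is a set of locations. A pattern is *harmful* if, for some input whose blocks are all recoverable, it leaves an output block unhealthy.

We call the simulator *reliable* if the following holds for every set $U$ of locations. When faults occur only in $U$, independently and each with probability at most $f$, the pattern is harmful with probability at most $|U|2^{-r}$. In particular, the empty pattern is not harmful.

We will verify reliability by a union bound in the following form.

> **(∗)** Suppose that harm requires one of a family of events. Each event has probability at most $2^{-2r}$, and requires a fault in a certain set of locations, its *support*. If every location lies in at most $2^r$ supports, then the simulator is reliable.

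Processor $u$ *can influence* processor $v$ if $u=v$, or if a chain of transfers at increasing steps leads from $u$ to $v$, with each transfer possible in some execution. The *spread* of a program is the largest number of processors that can influence, or be influenced by, a single processor. The final contents of a processor depend only on the initial contents and the faults of those that can influence it. When programs run in sequence, their spreads at most multiply.

Let $b=\max\{\log(1/f),\sigma^{1/7}\}$, and take $f_0$ so small that $b\ge2^{r_0}$. Write $\lambda=\log r$, and let $\rho$ be the least power of two that is at least $\lambda^4$. Define $h(r)=1$ if $r\le b$, and $h(r)=1+h(\rho)$ otherwise.

**Theorem 4.1.** *Let $r\ge r_0$ and $n\ge2^{5\lambda^3}$ be powers of two. Every circuit of width $n$ and depth $T$ has a reliable $r$-simulator with $O(n\,h(r))$ processors, duration $O(\min\{\sigma,r^7\}(T+\lambda^2))$, and spread at most $2^{\lambda^2(T+\lambda^2)}$.*

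The proof is by induction on $r$, and occupies Sections 4.2–4.5.

### 4.2 Base Cases

**Rare Faults.** Suppose that $r\le\log(1/f)$. Repair the input for $O(\lambda)$ rounds, evaluate the circuit without protection, and encode the output. This works if there is no fault, so harm has probability at most $|U|f\le|U|2^{-r}$. It uses $O(n)$ processors and $O(T+\lambda)$ steps. Its spread is $r^{O(1)}2^{O(T)}$.

**Ample Time.** Suppose instead that $r\le\sigma^{1/7}$. Proceed one layer at a time, and divide the new blocks into teams of $r^6$. A new block depends on at most $\Delta r^4$ old blocks, so by Lemma 3.3 it can be produced by $O(r^8)$ bundles in $O(\lambda)$ cycles.

Give each team that many bundles, and let it produce its blocks one after another. A team has $r^{10}$ data words and $O(r^{10})$ processors. A layer takes $O(r^7)$ steps. Old blocks receive nothing from outside, so a layer has spread $r^{O(1)}$. Harm requires a storm, so (∗) applies.

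### 4.3 Algorithm Overview

Now let $r>b$, so that $r_0\le\rho<r$ and $\lambda>r_0$. Put
$$\tau=\lambda^2,\qquad\Lambda=2^{\lambda^3}.$$
Asymptotic estimates below are in $\lambda$. They give the stated inequalities once $r_0$ is large.

Pad the circuit with identity layers to depth $E\tau$, where $E=\lceil T/\tau\rceil$. The *checkpoint* $K_e$ is layer $e\tau$, stored as tiles in column form. Thus $K_0$ is the input and $K_E$ is the output. Three banks of processors hold the checkpoints in rotation.

There are epochs $e=1,\dots,E+1$. In epoch $e$, two activities run side by side:

- If $e\le E$, a *fast pass* computes $K_e$ from $K_{e-1}$.
- If $e\ge2$, a *rescue* finds the lost tiles of $K_{e-1}$. It uses $K_{e-2}$ to recompute them, along with the tiles of $K_e$ that they may spoil.

**The Fast Pass.** Convert each tile of $K_{e-1}$ to row form by Lemma 3.4, leaving the original in place. Run the $\rho$-simulator for $\tau$ layers. Convert the result to column form.

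By induction, the pass has spread $2^{O(\lambda^2\log^2\lambda)}=\Lambda^{o(1)}$. Its duration is $O(\rho^7\tau)=\Lambda^{o(1)}$.

For a tile $y$ of $K_e$, consider the processors that can influence it during the pass. The *cone* of $y$ consists of their locations during the pass. The *parents* of $y$ are the tiles of $K_{e-1}$ that contain one of these processors, and $y$ is their *child*. The bounds above imply that:

- a cone has at most $\Lambda$ locations;
- a location lies in at most $\Lambda$ cones;
- a tile has at most $\Lambda$ parents and at most $\Lambda$ children.

Call $y$ *unlucky* if the faults inside its cone, taken alone, form a harmful pattern for the pass.

**Lemma 4.2.** *A tile is unlucky with probability at most $\Lambda^{-4}$. If it is not unlucky and its parents are recoverable at the start of the pass, then the pass leaves it healthy.*

*Proof.* When faults are confined to the cone, they affect at most $2\Lambda$ conversions. By Lemma 3.4 and the reliability of the $\rho$-simulator, harm has probability at most
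$$\Lambda r^{O(1)}2^{-\rho^2}+\Lambda2^{-\rho}\le\Lambda^{-4},$$
since $2^{-\rho}\le\Lambda^{-\lambda}$.

For the second claim, delete all faults outside the cone. Also replace each input tile that is not a parent by an undamaged one. This does not change the tile in question. The modified run has a recoverable input and a pattern that is not harmful, so all its outputs are healthy. ∎

**Groups.** Nearby tiles tend to be unlucky together, so we share rescue resources among distant tiles. Each cone meets fewer than $\Lambda^2$ others. Color the tiles of each $K_e$, $e\ge1$, with $\Lambda^2$ colors so that tiles of one color have disjoint cones. Cut each color class into as few *groups* of at most $\Lambda^3$ tiles as possible. Since $n\ge\Lambda^5$, a checkpoint has at most $n/\Lambda^3+\Lambda^2\le2n/\Lambda^3$ groups.

A group *overflows* if at least $2r$ of its tiles are unlucky. Its tiles are unlucky independently, so overflow has probability at most $(\Lambda^3\Lambda^{-4})^{2r}\le2^{-2r}$.

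**Mailboxes and Crews.** Let $\mathbb F$ be the field with $r^2$ elements. In epoch $e$, each group of $K_{e-1}$ has one *mailbox* processor for each point of $\mathbb F^2$. Each mailbox has a *crew* of $\Lambda^2$ processors, arranged in bundles. These processors are cleared and reused in every epoch.

We assign mailboxes by a Kautz–Singleton code [12]. Number the tiles of a group with $3\lambda^3$ bits. Let $\phi_x$ be the polynomial over $\mathbb F$ whose coefficients are the bits of $x$. Tile $x$ uses the $r^2$ mailboxes $(a,\phi_x(a))$, so two tiles share fewer than $3\lambda^3$ mailboxes. Within each part of each block of $x$, assign the processors evenly to the mailboxes of $x$. When speaking of storms, we also count the mailboxes of a tile as a part.

**The Rescue.** The rescue follows a fixed timetable.

1. Each block of $K_{e-1}$ runs the test of Lemma 3.5, starting at the beginning of the epoch.
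2. In one step of a slot, each processor whose alarm is on writes its tile number to its mailbox. In the next step, all members of each crew read the crew's mailbox.
3. A crew that reads $x$ uses Lemma 3.3 to compute, from $K_{e-2}$, the tile $x$ and its children in $K_e$, if any.
4. In the last cycle of the epoch, after the fast pass has finished, the crews write these tiles into $K_{e-1}$ and $K_e$.

Members of a crew read the mailbox in the same step, so they never hold different tile numbers. Each bundle keeps and repairs the number in a second word. The number serves as one extra operand in each operation, for which the constants of Lemma 3.2 leave room. Crews that write to the same position write the same value.

A crew has enough processors. It needs at most $(\Lambda+1)r^8$ data words, each depending on at most $\Delta^{2\tau}$ words of $K_{e-2}$. Loading whole blocks and using bundles adds a factor of $r^{O(1)}$. The total is $\Lambda^{1+o(1)}\le\Lambda^2$. The rescue takes $O(\tau)$ cycles, apart from waiting for the fast pass.

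### 4.4 Correctness

**Lemma 4.3.** *Suppose that $K_0$ is recoverable, that no group overflows, and that no storm occurs in the banks, crews or mailboxes. Then at the end of epoch $e$, all tiles of $K_{e-1}$ are healthy. If $e\le E$, so are all tiles of $K_e$ that are not unlucky.*

*Proof.* For $e=1$ this follows from Lemmas 3.2 and 4.2. Let $e\ge2$. By induction and Lemma 3.5, only unlucky tiles of $K_{e-1}$ write to mailboxes. Each group has fewer than $2r$ such tiles.

Suppose that a tile $x$ of $K_{e-1}$ is not recoverable at the start of the epoch. By Lemma 3.5, it writes to at least a $9/10-\delta$ fraction of its mailboxes. Other tiles write to at most $6r\lambda^3\le r^2/10$ of them, and at most a $\delta$ fraction are hit. So some mailbox is written only by $x$ and is not hit.

That mailbox's crew obtains $x$ in healthy bundles. By induction, $K_{e-2}$ is healthy. Lemma 3.3 now shows that $x$ and all its children end the epoch healthy. The other tiles of $K_{e-1}$ are recoverable, and become healthy by Lemma 3.2.

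Finally, let $y$ be a tile of $K_e$ that is not unlucky. If all its parents were recoverable, then it is healthy by Lemma 4.2, and it stays so. Otherwise a crew has just rewritten it. ∎

Each event excluded in Lemma 4.3 has probability at most $2^{-2r}$. The support of an overflow is the union of the group's cones. A location therefore lies in at most $\Lambda$ overflow supports, and in at most $\Lambda^3$ storm supports. Since $\Lambda+\Lambda^3\le2^r$, the simulator is reliable by (∗).

### 4.5 Time and Processor Bounds

**Processors.** The banks and conversions use $O(n)$ processors. Mailboxes and crews use at most $(2n/\Lambda^3)\,r^4(\Lambda^2+1)\le n$. There is a single copy of the $\rho$-simulator, on its own processors. The total is $O(n\,h(r))$, and each processor holds a constant number of words.

**Spread.** Consider one epoch. The fast pass and the alarms have spread at most $\Lambda$. Requests and crew computations stay among the $\Lambda^{O(1)}$ processors serving one group.

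A crew may load from, or write to, $\Lambda^{O(1)}$ blocks. Conversely, a block is relevant to $\Lambda^{O(1)}$ crews, because fan-out is bounded and a tile has at most $\Lambda$ parents. A chain of transfers passes through these stages a bounded number of times. So an epoch has spread $\Lambda^{O(1)}$, and the simulator has spread
$$\Lambda^{O(T/\tau+2)}=2^{O(\lambda)(T+\lambda^2)}\le2^{\lambda^2(T+\lambda^2)}.$$

**Time.** We maintain a bound of the form $s_r(T+2\lambda^2)$. In the base cases $s_r=O(\min\{\sigma,r^7\})$. We take this initial value to be at least a constant $s$ such that, at every level, a rescue fits in $s\tau$ steps. An epoch then takes at most
$$s_\rho(\tau+2\log^2\rho)+O(\lambda)\le s_\rho\tau\,(1+O(1/\lambda))$$
steps. There are at most $T/\tau+2$ epochs, so we may take $s_r=s_\rho(1+O(1/\lambda))$.

The value of $\lambda$ at least doubles from each level to the one above it. The product of these factors is therefore at most 2 for large $r_0$. This proves Theorem 4.1. ∎

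*Proof of Theorem 1.1.* Pad $n$ to a power of two. Let $r$ be the least power of two that is at least $2\log^2n$. For large $n$, Theorem 4.1 applies.

To load the input, give each team of $r^2$ blocks $O(r^4)$ bundles. The team reads, encodes and writes one block at a time. At the end, it decodes one block at a time as in Lemma 3.3, and the bundles emit the data. These phases use $O(n)$ processors and $O(r^2\log r)$ steps, and fail only if there is a storm.

The whole program has $nT\log^{O(1)}n$ locations. Its failure probability is at most $nT\,2^{-r}\log^{O(1)}n\le Tn^{-\log n}$.

Two applications of $r\mapsto\rho$ bring $r$ below $\log r$. Also $\sigma/f\le b^72^b$, so $\log^*b\ge\log^*(\sigma/f)-2$. Hence $h(r)=O(\max\{1,k\})$. ∎

## 5 A Matching Lower Bound

We now prove Theorem 1.2. By (E2) and the spectral bound on vertex expansion [11], there is a constant-degree graph on $[n]$ whose closed neighborhoods satisfy $|\Gamma(S)|\ge\frac32|S|$ whenever $|S|\le n/2$. Set $x_{0,i}=0$ and
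$$x_{\ell,i}=H_{\ell,i}\big((x_{\ell-1,j})_{j\in\Gamma(i)}\big),$$
where the $H_{\ell,i}$ are independent uniformly random functions with $w$-bit outputs. We call the gates with second index $i$ *column $i$*. Each gate feeds the next one in its column.

By averaging, we may fix any coins that the program uses. We may assume that $\sigma\le n$ and $P\le n\log^*n$, since otherwise there is nothing to prove. There are then $n^{O(1)}$ locations.

A gate $v$ is *evaluated* when it is called on the true values of its predecessors. It is *used* when the word $x_v$ is emitted or appears as an argument of a call.

### 5.1 Forgetting and Storing

A processor becomes *$v$-tainted* at the end of a step in which it evaluates $v$, reads from a $v$-tainted processor, or receives a winning write from one. It stays tainted from then on.

Call a run *orderly* if the following holds for every gate $v$ and every $t\ge0$. Suppose that at most $\sqrt{\log n}$ processors are $v$-tainted after step $t$, and that all of them fault before step $t+1$. Then every use of $v$ after step $t$ comes strictly later than some evaluation of $v$ made after step $t$.

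**Lemma 5.1.** *A run is orderly with probability $1-o(1)$.*

*Proof.* Fix the faults, $v$, $t$, and all entries of the gate tables except the entry $x_v$. The position of this entry is determined by earlier layers.

A *hint* lists at most $\sqrt{\log n}$ processors, together with the steps at which they become tainted. It also names one argument or emitted word after step $t$.

Given the right hint, we can follow all untainted processors through step $t$ without knowing $x_v$. Indeed, such a processor reads only from untainted processors, and any winning write to it comes from its lowest-numbered untainted writer. Once the tainted processors fault, we know the whole state. We can then continue until the next evaluation of $v$, and we also learn all arguments and emitted words of that step.

So a violation means that some hint yields $x_v$. A fixed hint does so with probability at most $2^{-w}$. The union over $v$, $t$ and hints has probability at most $n^{O(\sqrt{\log n})}2^{-w}=o(1)$. ∎

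The next lemma adapts the extraction argument used for pebbling with random oracles [1, 6]. We apply it to many possible futures at once, because a single run may consult very little of a checkpoint.

Fix $n^2$ fault patterns. Given a memory state $\Sigma$ after step $t$, continue the program under each pattern, with all $n^2$ runs in lockstep. Call $v$ *stored* if one of these runs uses it at some step, and none of them has evaluated it at an earlier step after $t$.

**Lemma 5.2.** *With probability $1-o(1)$ over the gates, fewer than $4MP$ gates are stored, for every $\Sigma$ and $t$.*

*Proof.* Put $q=4MP$. A hint specifies $\Sigma$, $t$ and $q$ gates. For each of these gates, it names the first use and the first evaluation, if any. There are at most $2^{(w+1)MP}n^{O(q)}$ hints.

Suppose that the hint correctly describes $q$ stored gates. A predictor simulates the runs, inspecting all calls of a step before answering any. It reads each chosen $x_v$ at its first use. It answers the first evaluation of $v$, and all identical calls, with that word. It answers other calls from the tables.

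Afterwards it computes the circuit layer by layer, using the recorded words at the chosen gates. It thereby finds their true arguments. It has now predicted $q$ table entries without consulting them. For a fixed hint, this has probability at most $2^{-wq}$. As $w\ge\log^2n$, the union over hints has probability $o(1)$. ∎

### 5.2 A Time of Steady Progress

Let $t_\ell$ be the first step by whose end at least $n/2$ gates of layer $\ell$ have been evaluated. In an orderly run, the case $t=0$ of the definition shows that every gate is first evaluated after its predecessor gates. If the run is also successful, then $t_1<\dots<t_T\le\sigma T$.

In such a run, the predecessors of evaluated gates are evaluated, and the successors of unevaluated gates are unevaluated. Applying expansion $j$ times gives two facts.

- **(F1)** Before step $t_\ell$, at most $(2/3)^jn$ gates of layer $\ell+j$ have been evaluated.
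- **(F2)** After step $t_{\ell+j}$, at most $(2/3)^jn$ gates of layer $\ell$ are unevaluated.

Call $\ell$ *steady* if $|t_{\ell'}-t_\ell|\le12\sigma|\ell'-\ell|$ for all $\ell'$. In an orderly successful run, at most $T/6$ layers are not steady. To see this, scan the layers upwards. Whenever $\ell$ has a violating $\ell'>\ell$, mark the interval $[\ell,\ell')$ and jump to $\ell'$. The marked intervals are disjoint and take more than $12\sigma$ steps per layer, so they contain at most $T/12$ layers. Violations with $\ell'<\ell$ are symmetric.

By averaging, we can fix a layer $\ell\in[T/3,2T/3]$ such that the event
$$\mathcal G:\quad\text{the run is orderly and successful, and }\ell\text{ is steady}$$
has probability at least $1/5$.

Put $t=t_\ell$. The *history* consists of the gate tables and the faults through step $t$. Later faults are fresh, since $t$ is a stopping time once the tables are fixed. Call a history *promising* if $\mathcal G$ has conditional probability at least $1/10$. The history is promising with probability at least $1/10$.

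### 5.3 One Checkpoint per Scale

Let $a_0$ be a large constant depending on $M$. A *scale* is an integer $a\ge\max\{a_0,\sigma/f,P/n\}$ such that $a'=2^{a^3}$ is at most $\sqrt{\log n}$. A continuation of the run *recalls* column $i$ at scale $a$ if it uses gate $(\ell-a,i)$ in one of the steps $t+1,\dots,t+a'-a$.

**Lemma 5.3.** *For every promising history and every scale, at least $n/8$ columns are each recalled with conditional probability at least $1/n$.*

*Proof.* We first find many columns whose recent values have reached few processors. The history extends to a run in $\mathcal G$. So with $s=25a^2$, we have $t_{\ell-2a}\ge t-24\sigma a>t-s$. By (F1), at most $n/8$ gates of layer $\ell-a$ were evaluated by step $t-s$. Fewer than $n/2$ gates of layer $\ell+1$ were evaluated by step $t$. Discard the columns of all these gates. At least $3n/8$ columns remain.

For a remaining column $i$, let $S_i$ be the set of processors tainted after step $t$ by some gate $(\ell',i)$ with $\ell-a<\ell'\le\ell$. None of these gates was evaluated by step $t-s$. In one step, a processor takes over the taints of at most $M+1$ others and adds at most one new taint. It therefore lies in at most $\kappa=(M+3)^s$ of the sets $S_i$.

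It follows that $\sum_i|S_i|\le an\kappa$. So at least $n/4$ remaining columns have $|S_i|\le m$, where $m=8a\kappa$. Call these columns *eligible*. Put
$$p=a^{-m}\le f^m,\qquad g=\lceil\log_{3/2}(32/p)\rceil.$$
Both $m$ and $12\sigma(g+1)$ are $2^{O(a^2)}$. For large $a_0$ they are at most $a'-a\le\sqrt{\log n}$. In particular, $p\ge2^{-g}=n^{-o(1)}$.

Suppose that the lemma fails. Then there is a set $B$ of at least $n/8$ eligible columns, each recalled with probability below $1/n$. The expected number of recalled columns in $B$ is less than 1.

Call column $i$ *wiped* if all of $S_i$ faults before step $t+1$. Each column of $B$ is wiped with probability at least $p$. Each $S_i$ meets at most $m\kappa$ other such sets, so the number of wiped columns has variance at most $n(m\kappa+1)$. By Chebyshev's inequality, at least $pn/16$ columns of $B$ are wiped with probability $1-o(1)$.

Suppose that this happens and that $\mathcal G$ holds. By steadiness, $t_{\ell+1+g}\le t+a'-a$. By (F2), at most $pn/32$ gates of layer $\ell+1$ are unevaluated at that time. So for at least $pn/32$ wiped columns $i\in B$, gate $(\ell+1,i)$ is evaluated in one of the steps $t+1,\dots,t+a'-a$.

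That evaluation uses $(\ell,i)$. Since the column was wiped and the run is orderly, $(\ell,i)$ was evaluated earlier, but after step $t$. That evaluation in turn uses $(\ell-1,i)$. Continuing down the column, we reach an evaluation of $(\ell-a+1,i)$ after step $t$, which uses $(\ell-a,i)$. So the column is recalled.

The expected number of recalled columns in $B$ is thus at least $(1/10-o(1))\,pn/32>1$, a contradiction. ∎

*Proof of Theorem 1.2.* Let $a_1=\lceil\max\{a_0,\sigma/f,P/n\}\rceil$ and $a_{j+1}=2^{a_j^3}$. Let $J$ be the number of terms that are scales.

Draw $n^2$ fault patterns independently of each other and of the history. Continue from the state after step $t$ under all of them. If the history is promising, then with probability at least $1-Jn(1-1/n)^{n^2}=1-o(1)$, every column supplied by Lemma 5.3, at every one of the $J$ scales, is recalled in some continuation.

Suppose that column $i$ is recalled at scale $a_j$. If $(\ell-a_j,i)$ is not stored, then some continuation evaluates it at an earlier step, and so uses $(\ell-a_j-1,i)$ at that step. We can repeat this argument fewer than $a_{j+1}-a_j$ times before reaching step $t+1$. Hence column $i$ has a stored gate in a layer of the interval $(\ell-a_{j+1},\ell-a_j]$.

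These intervals are disjoint, and they lie above layer 0 because $\ell\ge T/3>\sqrt{\log n}$. So with probability at least $1/10-o(1)$, at least $Jn/8$ gates are stored. Lemma 5.2 gives
$$32MP/n\ge J.$$

Finally, $\log^*a_{j+1}\le\log^*a_j+2$ and $\log^*a_1\le\log^*(\sigma/f)+P/n+O(1)$. Thus $J\ge(k-P/n)/2-O(1)$. Rearranging gives $P\ge cn(k-C)$. ∎

## 6 Conclusion

For bounded-degree circuits on a synchronous machine, persistent memory can be replaced by $O(\log^*n)$ levels of coded ephemeral checkpoints with constant slowdown. For black-box gates and a constant fault rate, no encoding of the data achieves a smaller order of processor overhead.

The result is asymptotic. Our threshold $f_0$ is very small, and the programs are nonuniform. The lower bound does not exclude better simulations that exploit the algebra of particular gates. The upper bound uses a common clock, and needs the wiring in advance in order to predict where damage will spread. Whether the same overhead is possible for the asynchronous, dynamically unfolding computations of [4] remains open.
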